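\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\JUS}{\mathsf{JUS}}
\newcommand{\JUScs}{\mathsf{JUS_{CS}}}
\newcommand{\BW}{\mathsf{BW}}
\newcommand{\ax}[1]{(\mathsf{#1})}
\newcommand{\up}{\mathsf{up}}
\newcommand{\atm}{\mathsf{atm}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\wrt}{\mathsf{wr}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\aw}{\mathsf{aw}}
\newcommand{\per}{\mathsf{per}}
\newcommand{\ini}{\mathsf{init}}
\newcommand{\stp}{\mathsf{step}}
\newcommand{\mrk}{\mathsf{mark}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\ts}[1]{[\![#1]\!]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

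\begin{document}

\title{Limits of Axioms and Rules\\ for Belief Expansion in Subset Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehmann and Studer added belief expansion to the subset models of justification logic. They left completeness open and suggested refining their independence axiom by polarities.

We prove two limits on such improvements, for every constant specification. First, the valid formulas that compare a bounded number of update sequences, together with the Boolean laws for updates, never axiomatize validity. So their system is incomplete, and no polarity condition that is checked on Boolean constituents repairs it. Second, the rules that preserve validity under all substitutions of formulas for atoms are not recursively enumerable. Rules with two update operators, one justification variable, and neither constants nor application suffice for this. For the empty constant specification the problem is $\Pi^0_1$-complete, whereas unifiability with parameters is decidable, and so is the problem for rules in the language without updates.
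\end{abstract}

\section{Introduction}

In justification logic every belief comes with a reason: the formula $t:A$ says that the evidence term $t$ justifies $A$~\cite{Art01,KS19}. The traditional semantics are symbolic, in that they assign a set of formulas to each term. Kuznets and Studer~\cite{KS13} defined belief expansion for such a semantics and gave a sound and complete system for it.

Subset models~\cite{LS19} assign a set of worlds to each term. Lehmann and Studer~\cite{LS} model an expansion with $C$ by shrinking the set assigned to a special term $\up(C)$. As a result, an expansion can destroy higher-order beliefs. They present a deductive system $\JUS$, show that it admits two necessitation rules, and study which beliefs persist. They suspect that $\JUS$ is incomplete, and they propose to make its independence axiom sensitive to the polarity of update terms.

We ask how far $\JUS$ can be strengthened. One may add axioms, or one may add rules. For axioms, call the number of update sequences that a formula compares its \emph{width}. We show that, on top of the Boolean laws for updates,
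\begin{equation}\label{eq:one}
\text{valid axioms of bounded width never give completeness.}
\end{equation}
This confirms that $\JUS$ is incomplete. It also shows that polarities do not suffice as long as they are checked separately on the Boolean constituents of a formula, because such axioms follow from axioms of width two.

Our main result concerns rules. Call a rule \emph{admissible} if it preserves validity under every substitution of formulas for atomic propositions. These are the admissible rules, in the usual sense, of any sound and complete calculus. We show that
\begin{equation}\label{eq:two}
\text{the admissible rules are not recursively enumerable.}
\end{equation}
Over all subset models, this holds even for laws of the form ``if this belief is persistent, then so is that one''. A complete calculus for the valid \emph{formulas} is not excluded, but no effective system of admissible rules derives all the others.

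One axiom of $\JUS$ turns out to have instances that fail in some subset models (Remark~\ref{r:pers}). One can discard either these instances or these models. Both \eqref{eq:one} and \eqref{eq:two} hold for either choice and for every constant specification.

Admissibility is decidable for many transitive modal logics~\cite{Ryb97}. In dynamic epistemic logic, Holliday, Hoshi, and Icard~\cite{HHI13} proved decidability results for the schematic validities of public announcement logic, that is, for rules without premises. On the negative side, Chagrov~\cite{Cha92} constructed a decidable modal logic with undecidable admissibility. The first standard examples, $\mathsf{K}$ and $\mathsf{K4}$ with the universal modality, are due to Wolter and Zakharyaschev~\cite{WZ08}, and a recent preprint of Pawlowski~\cite{Paw26} treats $\mathsf{K}$ itself. These last two results rest on the undecidability of \emph{unifiability}, the question whether a formula has a valid instance. That route is closed here. We prove that, over all subset models,
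\begin{equation}\label{eq:three}
\text{unifiability is decidable, even with parameters.}
\end{equation}
We also prove that admissibility over all subset models is decidable in the language without updates. Thus \eqref{eq:two} is caused by belief expansion.

The proof of \eqref{eq:two} exploits the notion on which $\JUS$ is built, independence from an update. Two update terms store two rows of a computation. Each of two unknown formulas is required to be independent of one update, so that it sees only one row. Letting two mutually blind parties pass configurations to each other is an idea of Peterson and Reif~\cite{PR79} and of Pnueli and Rosner~\cite{PR90}. We also use the known reading of non-normal worlds as a form of awareness~\cite{FH87,HP11}. The proof of \eqref{eq:one} is a near-unanimity argument in the spirit of~\cite{BP75}. The proof of \eqref{eq:three} borrows the identification and ordering of unknowns from Baader and Schulz~\cite{BS96}.

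Sections~\ref{s:syn} and~\ref{s:sem} recall the language and its models. Sections~\ref{s:inc}, \ref{s:adm}, and~\ref{s:dec} establish \eqref{eq:one}, \eqref{eq:two}, and \eqref{eq:three}, respectively. We end with some open questions.

\section{Syntax}\label{s:syn}

We use the language of~\cite{LS}. With $c$ ranging over constants, $x$ over variables, and $P$ over atomic propositions (\emph{atoms}), its terms and formulas are
\[
t ::= c \mid x \mid \up(A) \mid t\cdot_A t,
\qquad
A ::= P \mid \lnot A \mid A\to A \mid t:A \mid [A]A .
\]
The other Boolean connectives are abbreviations. Constants, variables, and the terms $\up(A)$ are \emph{atomic}. We write $\atm(A)$ for the set of atomic terms that occur anywhere in $A$. The \emph{size} $|A|$ is the number of nodes of the syntax tree of $A$, where formulas inside terms are counted in full. Note that $\up(C)\in\atm(A)$ implies $|C|<|A|$. For a sequence $\tau=C_1,\ldots,C_n$, possibly empty, $[\tau]A$ stands for $[C_1]\ldots[C_n]A$.

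The axioms of $\JUS$ are:
\begin{align}
&[\tau]A \quad\text{for propositional tautologies $A$} \tag{$\mathsf{Taut}$}\\
&[\tau](t:(A\to B)\land s:A\leftrightarrow t\cdot_A s:B) \tag{$\mathsf{App}$}\\
&[\tau]([C]A\leftrightarrow A)\quad\text{for up-independent $[C]A$} \tag{$\mathsf{Indep}$}\\
&[\tau]([C]\lnot A\leftrightarrow\lnot[C]A) \tag{$\mathsf{Funct}$}\\
&[\tau]([C](A\to B)\leftrightarrow([C]A\to[C]B)) \tag{$\mathsf{Norm}$}\\
&[\tau][A]\up(A):A \tag{$\mathsf{Up}$}\\
&[\tau](\up(A):B\to[A]\up(A):B) \tag{$\mathsf{Pers}$}
\end{align}
Here a formula is \emph{up-independent} if $\up(C)\notin\atm(B)$ for each of its subformulas $[C]B$. A constant specification $\CS$ is a set of pairs $(c,A)$, subject to restrictions that will not matter. The system $\JUScs$ has modus ponens and a rule (AN) that yields $[\tau]c:A$ for $(c,A)\in\CS$.

\begin{definition}[Substitution]
A \emph{substitution} $\sigma$ maps atoms to formulas. The formula $A\sigma$ arises by replacing all occurrences of atoms in $A$, including those inside terms and update operators. Constants and justification variables are not replaced.
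\end{definition}

\section{Semantics}\label{s:sem}

\begin{definition}[Subset Model]
A \emph{model} $\M=(W,W_0,V_1,V_0,E)$ has a set $W$ of worlds and a nonempty subset $W_0$ of \emph{normal} worlds. The valuation $V_0$ gives truth values to atoms at normal worlds, and $V_1$ gives arbitrary truth values to all formulas at non-normal worlds. For normal $\omega$ and atomic $t$, the set $E(\omega,t)\subseteq W$ is the \emph{evidence} of $t$ at $\omega$.
\end{definition}

Write $\ts{A}_\M$ for the set of worlds $\omega$ with $\M,\omega\Vdash A$. At non-normal worlds, truth is given by $V_1$. At a normal world $\omega$, atoms are evaluated by $V_0$, the connectives are classical, and
\begin{align*}
\M,\omega\Vdash t:A &\quad\text{iff}\quad E(\omega,t)\subseteq\ts{A}_\M \qquad\text{for atomic $t$},\\
\M,\omega\Vdash s\cdot_A t:B &\quad\text{iff}\quad \M,\omega\Vdash s:(A\to B)\text{ and }\M,\omega\Vdash t:A,\\
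\M,\omega\Vdash [C]A &\quad\text{iff}\quad \M^C,\omega\Vdash A.
\end{align*}
The model $\M^C$ is obtained by intersecting every set $E(\omega,\up(C))$ with $\ts{C}_\M$. This is a recursion on size. We write $\M^\tau$ for the result of a sequence of updates.

In~\cite{LS}, the function $E$ also has values for complex terms and at non-normal worlds. Truth does not depend on them, and they can be taken to be empty. Also, the update there intersects with $\ts{C}_{\M^C}$. The next lemma shows that this is the same set.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item If $\M$ and $\N$ differ only in the evidence of terms outside $\atm(A)$, then $\ts{A}_\M=\ts{A}_\N$. In particular, $\ts{C}_{\M^C}=\ts{C}_\M$ and $(\M^C)^C=\M^C$.
\item Let $\N$ extend $\M$ by new worlds, leaving valuations and evidence at the old worlds as they are. Then for each $\tau$, the old worlds have the same evidence and satisfy the same formulas in $\N^\tau$ and in $\M^\tau$.
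\end{enumerate}
\end{lemma}
\begin{proof}
In both parts we show that truth agrees by induction on the size of the formula, for all pairs $\M,\N$ at once. In the case $[C]B$, the induction hypothesis for $C$ shows that $\M^C$ and $\N^C$ are again related as required, and then the hypothesis for $B$ applies. The other cases are immediate.
\end{proof}

It follows that all axioms other than $\ax{Pers}$ hold at all normal worlds of all models.

\begin{remark}\label{r:pers}
Contrary to the soundness theorem as stated in~\cite{LS}, axiom $\ax{Pers}$ can fail. A small change to the countermodel for higher-order persistence in~\cite{LS} shows this. Let $B$ be $\lnot\up(P):P$. Take a normal world $\omega$ that satisfies $P$ and a non-normal world $\upsilon$ that satisfies only $B$. Let $E(\omega,\up(P))=\{\omega,\upsilon\}$, and let all other evidence be empty. Then $B$ and $\up(P):B$ hold at $\omega$. After the update with $P$, the evidence is $\{\omega\}$ and both formulas fail.
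\end{remark}

We therefore treat several classes of models at once.

\begin{definition}[Background]
A \emph{background} is a set $\Gamma$ whose members are instances of $\ax{Pers}$ or formulas $[\tau]c:A$ with $c$ a constant. A \emph{$\Gamma$-model} satisfies $\Gamma$ at all normal worlds. A formula is \emph{$\Gamma$-valid} if it holds at all normal worlds of all $\Gamma$-models. \emph{Valid} means $\emptyset$-valid.
\end{definition}

The background $\{c:A\mid (c,A)\in\CS\}$ gives the $\CS$-subset models of~\cite{LS}. The background $\Gamma_\CS$, which consists of all instances of $\ax{Pers}$ and all conclusions of (AN), gives exactly the models for which $\JUScs$ is sound.

Call a model \emph{plain} if all constants have empty evidence and no set $E(\omega,\up(C))$ contains a normal world.

\begin{lemma}\label{l:plain}
Updates of plain models are plain, and a plain model is a $\Gamma$-model for every background $\Gamma$.
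\end{lemma}
\begin{proof}
Updates only shrink evidence, and they do not change truth at non-normal worlds. This gives the first claim and $\ax{Pers}$. The formulas $[\tau]c:A$ hold vacuously.
\end{proof}

\begin{lemma}\label{l:dec}
Validity is decidable.
\end{lemma}
\begin{proof}
View a model as a Kripke model with a modality $\Box_t$ for each atomic term $t$, a new atom $\mathsf n$ for $W_0$, and new atoms $\mathsf q_A$ for $V_1$. We define a modal formula
\[
A^\tau:=(\mathsf n\land A_\tau)\lor(\lnot\mathsf n\land\mathsf q_A)
\]
that expresses the truth of $A$ in $\M^\tau$. The map $A\mapsto A_\tau$ fixes atoms, commutes with the connectives, and unfolds complex terms by their truth clause. Further $([C]A)_\tau:=A_{\tau,C}$. For atomic $t$ and $\tau=C_1,\ldots,C_n$, put
\[
(t:A)_\tau:=\Box_t\Bigl(\bigwedge_{j:\ t=\up(C_j)}C_j^{\,C_1,\ldots,C_{j-1}}\to A^\tau\Bigr).
\]
The recursion terminates since $|A|+\sum_j|C_j|$ decreases, and it is correct by induction on that number. So $F$ is valid iff $\mathsf n\to F^\epsilon$, with $\epsilon$ the empty sequence, is valid in multimodal $\mathsf K$. That logic is decidable~\cite{BRV01}.
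\end{proof}

\section{Incompleteness}\label{s:inc}

With $\ax{Taut}$, $\ax{Funct}$, and $\ax{Norm}$, update operators can be pushed through the connectives. This turns a formula $A$ into a Boolean combination of formulas $[\rho]P$ and $[\rho]t:B$, where we do not look inside $t:B$. We call these formulas the \emph{constituents} of $A$ and the sequences $\rho$ its \emph{stages}.

\begin{definition}[Width]
The \emph{width} of a formula is the number of its distinct stages. The system $\BW^\Gamma_k$ has as axioms $\ax{Taut}$, $\ax{Funct}$, $\ax{Norm}$, and all $\Gamma$-valid formulas of width at most $k$. Its rules are modus ponens and the inference from $A$ to $[C]A$.
\end{definition}

The most generous polarity axiom that is checked constituent by constituent is
\begin{equation}\tag{$\mathsf{Pol}$}
[\tau](A\to[C]A),
\end{equation}
under the following proviso: $[\tau](B\to[C]B)$ is $\Gamma$-valid for each constituent $B$ that occurs positively in $A$, and $[\tau]([C]B\to B)$ is $\Gamma$-valid for each constituent $B$ that occurs negatively. This covers every sound way of assigning polarities inside constituents. The formulas in the proviso have width two, so $\BW^\Gamma_2$ derives $\ax{Pol}$ by Boolean monotonicity.

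\begin{theorem}[Unbounded Width]\label{t:width}
For each $k\geq1$ there is a valid formula that is not derivable in $\BW^\Gamma_k$ for any background $\Gamma$.
\end{theorem}
\begin{proof}
Let $n=k+1$ and take distinct atoms $P_1,\ldots,P_n,Q_1,\ldots,Q_n$. Let $\tau_*$ be $P_1,\ldots,P_n$, and let $\tau_i$ be $\tau_*$ without $P_i$. Put
\begin{align*}
G&:=\bigwedge_{i}\lnot\Bigl(Q_i\land\bigwedge_{j\neq i}\bigl(\lnot Q_j\land\up(P_j):P_j\bigr)\Bigr),\\
F&:=\Bigl(\bigwedge_i[\tau_i]x:G\Bigr)\to[\tau_*]x:G .
\end{align*}

Suppose that the antecedent of $F$ holds at a normal world $\omega$. Then the non-normal worlds in $E(\omega,x)$ satisfy $G$. No normal world in $E(\omega,x)$ satisfies exactly one atom $Q_i$, since $G$ would fail there after $\tau_i$. So all worlds in $E(\omega,x)$ satisfy $G$ after any updates. Hence $F$ is valid.

For $1\le i\le n$ we define a plain model $\M_i$. It has normal worlds $\omega$, where no atom holds, and $\upsilon$, where only the atom $Q_i$ holds. It has non-normal worlds $\nu$, where only $G$ holds, and $\nu'$, where nothing holds. Put
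\[
E(\omega,x):=\{\upsilon,\nu\},\qquad E(\upsilon,\up(P_j)):=\{\nu'\}\quad(1\le j\le n),
\]
and let all other evidence be empty. In $\M_i^\tau$, the formula $\up(P_j):P_j$ holds at $\upsilon$ iff $P_j$ is a member of $\tau$. Therefore at $\omega$:
\begin{itemize}
\item atoms are false, and $t:A$ is true for atomic $t\neq x$;
\item $x:A$ is false for $A\neq G$;
\item $x:G$ is true iff some $P_j$ with $j\neq i$ is missing from $\tau$.
\end{itemize}
Call $\tau$ \emph{critical for $i$} if $P_i$ is the only one of $P_1,\ldots,P_n$ that is missing from $\tau$. A sequence is critical for at most one $i$. If $\tau$ is not critical for $i$, the last condition just says that some $P_j$ is missing. So if $B$ is an atom or of the form $t:A$, then $B$ has the same value $v(\tau,B)$ at $\omega$ in all $\M_i^\tau$ such that $\tau$ is not critical for $i$. Extend $v$ classically to the connectives, and put $v(\tau,[C]A):=v((\tau,C),A)$.

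The formulas $A$ with $v(\tau,A)=1$ for all $\tau$ include $\ax{Taut}$, $\ax{Funct}$, and $\ax{Norm}$, and they are closed under both rules. Now let $A$ be $\Gamma$-valid of width at most $k$, and fix $\tau$. As $k<n$, there is an $i$ such that no sequence $\tau,\rho$ with $\rho$ a stage of $A$ is critical for $i$. Then $v(\tau,A)$ is the value of $A$ at $\omega$ in $\M_i^\tau$, which is $1$ by Lemma~\ref{l:plain}.

So all theorems of $\BW^\Gamma_k$ get the value $1$. But $v(\tau_i,x:G)=1$ for all $i$ and $v(\tau_*,x:G)=0$, so that $v(\epsilon,F)=0$.
\end{proof}

\begin{corollary}
There is a valid formula that $\JUScs$ does not prove for any $\CS$, even after $\ax{Pol}$ is added for the background $\Gamma_\CS$.
\end{corollary}
\begin{proof}
Let $\Gamma=\Gamma_\CS$. The instances of $\ax{App}$, $\ax{Up}$, $\ax{Pers}$, and the conclusions of (AN) are $\Gamma$-valid and have width at most two. By Lemma~\ref{l:basic}, axiom $\ax{Indep}$ follows from $\ax{Pol}$ for $A$ and for $\lnot A$. So the extended system is contained in $\BW^\Gamma_2$.
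\end{proof}

\section{Admissible Rules}\label{s:adm}

\begin{definition}[Admissibility]
A \emph{rule} $F_1,\ldots,F_m/G$ is \emph{$\Gamma$-admissible} if, for every substitution $\sigma$ such that all $F_j\sigma$ are $\Gamma$-valid, $G\sigma$ is $\Gamma$-valid. \emph{Admissible} means $\emptyset$-admissible.
\end{definition}

\begin{theorem}[Undecidability]\label{t:main}
For every background $\Gamma$, the set of $\Gamma$-admissible rules is $\Pi^0_1$-hard. This holds already for rules with nine atoms, two distinct update operators, one justification variable, and neither constants nor application. For $\Gamma=\emptyset$ the set is $\Pi^0_1$-complete.
\end{theorem}

We start with a convenient form of the halting problem.

\begin{definition}[Automaton]
An \emph{automaton} $\Aut=(\Sigma,f,b,e,H)$ consists of a finite set $\Sigma$, a function $f:\Sigma^2\to\Sigma$, symbols $b,e\in\Sigma$, and a nonempty set $H\subseteq\Sigma$. Its \emph{rows} $\alpha_k:\mathbb N\to\Sigma$ are
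\[
\alpha_0:=e\,b\,b\,b\ldots,\qquad \alpha_{k+1}(j):=f(\alpha_k(j-1),\alpha_k(j)),
\]
where $\alpha_k(-1)$ is read as $b$. It is \emph{bounded by $n$} if for every $k$ there is $j\le n$ with $\alpha_k(j)\in H$. It is \emph{bounded} if it is bounded by some $n$.
\end{definition}

\begin{lemma}\label{l:halt}
The halting problem is many-one reducible to boundedness.
\end{lemma}
\begin{proof}
Consider a deterministic Turing machine that starts on cell $0$ of a blank tape indexed by $\mathbb Z$. We may assume that it never visits a negative cell. Let $\Delta$ consist of the tape symbols and the \emph{head symbols}, which combine a tape symbol with a state. Up to the halting time, the configurations $\gamma_k:\mathbb Z\to\Delta$ obey a local rule
\[
\gamma_{k+1}(j)=g(\gamma_k(j-1),\gamma_k(j),\gamma_k(j+1)).
\]
Let $\Sigma$ be the disjoint union of $\Delta$ and $\Delta^2$, let $b$ be the blank, and let $e:=\gamma_0(0)$. Let $H$ consist of the head symbols and the pairs that contain one. For $p\in\Sigma$, let $p_1$ be $p$ if $p\in\Delta$, and the first component of $p$ otherwise. Put
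\[
f(p,q):=\begin{cases}
q&\text{if $q\in\Delta$ carries the halting state},\\
(p_1,q)&\text{for all other $q\in\Delta$},\\
g(p_1,q_1,q_2)&\text{if $q=(q_1,q_2)$}.
\end{cases}
\]
By induction, $\alpha_{2k}(j)=\gamma_k(j-k)$ whenever $\gamma_k$ exists, and
\[
\alpha_{2k+1}(j)=(\gamma_k(j-k-1),\gamma_k(j-k))
\]
if $\gamma_k$ is not halting. These rows contain symbols from $H$, and only at positions between $k$ and $2k+1$. So $\Aut$ is not bounded if the machine runs forever. If it halts, the halting symbol keeps its position in all later rows, and $\Aut$ is bounded.
\end{proof}

Fix an automaton $\Aut$. We may assume $\Sigma\subseteq\{3,4,\ldots\}$. Take atoms $P,S,X_0,X_1$, and let $T_n$ be $P\to P$ preceded by $2n$ negations. Under any substitution the $T_n$ remain pairwise distinct tautologies, so no update changes their truth sets. For $i\in\{0,1\}$ and $q\in\Sigma$, put
\begin{align*}
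\wrt&:=\bigwedge_{q\in\Sigma}\bigl([T_0]\up(T_0):T_q\ \land\ [T_1]\up(T_1):T_q\bigr),\\
\cell_i(q)&:=\wrt\land\up(T_i):T_q,\\
\Diamond A&:=\lnot\, x:((S\to S)\to\lnot A).
\end{align*}
A \emph{successor} of a normal world $\omega$ is a normal world in $E(\omega,x)$. A \emph{path of length $j$} is a sequence $\omega_0,\ldots,\omega_j$ of normal worlds in which each is a successor of the one before. We think of a path as a tape with two tracks. The formula $\wrt$ says that a world is writable, and $\cell_i(q)$ says that it shows $q$ on track $i$. The update with $T_i$ erases track $i$.

We need five pairs of formulas $A_m,B_m$, where $i\in\{0,1\}$:
\begin{align*}
A_{\ini}&:=S\land\lnot X_0\land(\wrt\to\cell_0(e)),\\
B_{\ini}&:=\Diamond(\wrt\land\lnot\cell_0(b)),\\[1ex]
A_{\stp_i}&:=S\land X_i\land\lnot X_{1-i}\land\bigwedge_{q\in\Sigma}\bigl(\cell_i(q)\to\cell_{1-i}(f(b,q))\bigr),\\
B_{\stp_i}&:=\bigvee_{p,q\in\Sigma}\Bigl(\cell_i(p)\land\Diamond\bigl(\cell_i(q)\land\lnot\cell_{1-i}(f(p,q))\bigr)\Bigr),\\[1ex]
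A_{\mrk_i}&:=S\land X_i,\\
B_{\mrk_i}&:=\bigvee_{q\in H}\cell_i(q).
\end{align*}

\begin{definition}[The Rule $R_\Aut$]
Take a new atom $U_m$ for each of the five indices $m$. The rule $R_\Aut$ has the conclusion $\lnot S$ and the premises
\begin{gather}
S\leftrightarrow[T_0][T_1]S,\qquad X_0\leftrightarrow[T_1]X_0,\qquad X_1\leftrightarrow[T_0]X_1,\label{p:ind}\\
A_m\to U_m,\label{p:start}\\
U_m\to B_m\lor\Diamond U_m.\label{p:reach}
\end{gather}
\end{definition}

Informally, $X_i$ says that track $i$ shows a row of $\Aut$, and $S$ says that the tape is long enough. Premises \eqref{p:start} and \eqref{p:reach} say that wherever $A_m$ holds, some path leads to $B_m$.

\begin{lemma}\label{l:back}
If $R_\Aut$ is not $\Gamma$-admissible, then $\Aut$ is bounded.
\end{lemma}
\begin{proof}
Let $\sigma$ make the premises $\Gamma$-valid, and let $\M,\omega\Vdash S\sigma$ for a $\Gamma$-model $\M$ and a normal world $\omega$. In this proof, $S$, $X_i$, $T_n$, $\Diamond$, and the other parts of the rule denote their $\sigma$-instances. Let $d:=|S|$.

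For $\beta_0,\beta_1:\mathbb N\to\Sigma$ we extend $\M$ to a model $\N=\N(\beta_0,\beta_1)$. The old worlds keep their valuations and evidence. We add the following worlds.
\begin{itemize}
\item Each path $\pi$ of $\M$ that starts at $\omega$ and has length at most $d$ becomes a normal world, called a \emph{node}. Its \emph{depth} is its length. It satisfies the same atoms as its last element $\bar\pi$. The nodes form a tree, whose \emph{root} is the path of length $0$.
\item Each non-normal world $\upsilon$ of $\M$ gets a non-normal copy $\hat\upsilon$. It agrees with $\upsilon$ on formulas of size at most $d$ and satisfies all larger formulas.
\item For each $q\in\Sigma$ there is a non-normal world $\nu_q$ that satisfies only $T_q$.
\end{itemize}
At a node $\pi$ of depth $j$, the evidence is
\begin{align*}
E^\N(\pi,x)&:=\{\text{children of }\pi\}\cup\{\hat\upsilon\mid\upsilon\in E(\bar\pi,x)\setminus W_0\},\\
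E^\N(\pi,\up(T_i))&:=\bigl(E(\bar\pi,\up(T_i))\cap\ts{T_i}_\M\bigr)\cup\{\nu_{\beta_i(j)}\}\qquad(i=0,1),\\
E^\N(\pi,t)&:=E(\bar\pi,t)\qquad\text{for all other atomic $t$.}
\end{align*}
By Lemma~\ref{l:basic}, old worlds satisfy the same formulas in $\N^\tau$ and in $\M^\tau$. The update with $T_i$ removes $\nu_{\beta_i(j)}$ from the evidence of $\up(T_i)$. Hence for atomic $t\neq x$,
\begin{equation}\label{eq:same}
E^{\N^\tau}(\pi,t)=E^{\M^\tau}(\bar\pi,t),
\end{equation}
except if $t=\up(T_i)$ for some $i\in\{0,1\}$ and $T_i$ is not a member of $\tau$. We establish five facts.

\begin{enumerate}
\item \emph{$\N$ is a $\Gamma$-model.} Only the nodes need to be checked. By \eqref{eq:same}, a formula $[\tau]c:A$ has the same value at $\pi$ as at $\bar\pi$. So does
\[
[\tau](\up(A):B\to[A]\up(A):B),
\]
unless $\up(A)$ and $\tau$ fall under the exception. In that case the evidence of $\up(A)$ at $\pi$ in $\N^\tau$ contains some $\nu_q$. Then $\up(A):B$ forces $B=T_q$. The truth set of $T_q$ is constant and evidence only shrinks, so the instance holds.

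Consequently, the premises hold at all nodes.

\item \emph{The root satisfies $S$.} We claim that if $\tau$ contains $T_0$ and $T_1$, the node $\pi$ has depth $j$, and $|A|\le d-j$, then
\[
\N^\tau,\pi\Vdash A\quad\text{iff}\quad\M^\tau,\bar\pi\Vdash A .
\]
We use induction on $|A|$, for all such $\tau$ and $\pi$. For $A=x:B$ we have $j<d$. The children of $\pi$ then correspond to the successors of $\bar\pi$, and the induction hypothesis applies to them. Moreover, each $\hat\upsilon$ agrees with $\upsilon$ on $B$. For other atomic terms use \eqref{eq:same}. The remaining cases are immediate.

By \eqref{p:ind}, $[T_0][T_1]S$ holds at $\omega$ in $\M$. By the claim it holds at the root, and by \eqref{p:ind} so does $S$.

\item \emph{Whether the root satisfies $X_i$ depends only on $\beta_i$.} The model $\N^{T_{1-i}}$ does not depend on $\beta_{1-i}$. Now use \eqref{p:ind}.

\item \emph{If the root satisfies $A_m$, then some node satisfies $B_m$.} Every formula $(S\to S)\to\lnot A$ has size greater than $d$ and so holds at all copies $\hat\upsilon$. Hence a node satisfies $\Diamond A$ iff one of its children satisfies $A$. By \eqref{p:start}, the root satisfies $U_m$. Take a node of maximal depth that satisfies $U_m$. By \eqref{p:reach}, it satisfies $B_m$.

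\item \emph{A node of depth $j$ satisfies $\cell_i(q)$ iff it satisfies $\wrt$ and $q=\beta_i(j)$.} The world $\nu_{\beta_i(j)}$ satisfies $T_q$ iff $q=\beta_i(j)$. The rest of the evidence of $\up(T_i)$ survives the update with $T_i$, so $\wrt$ ensures that it satisfies $T_q$.
\end{enumerate}

We now show by induction on $k$ that, for $i=k\bmod 2$, the root satisfies $X_i$ whenever $\beta_i=\alpha_k$.

Let $\beta_0=\alpha_0$. By fact~5, no node satisfies $B_\ini$, and the root satisfies $\wrt\to\cell_0(e)$. By fact~4, $A_\ini$ fails at the root. With fact~2 we conclude that $X_0$ holds there.

For the induction step, let $\beta_i=\alpha_k$ and $\beta_{1-i}=\alpha_{k+1}$. By fact~5 and the definition of $\alpha_{k+1}$, no node satisfies $B_{\stp_i}$, and the root satisfies the last conjunct of $A_{\stp_i}$. The root also satisfies $S$ and $X_i$. So by fact~4 it satisfies $X_{1-i}$. By fact~3, this remains true for every other choice of $\beta_i$.

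Thus for $i=k\bmod 2$ and $\beta_i=\alpha_k$, the root satisfies $A_{\mrk_i}$. By facts~4 and~5, there is $j\le d$ with $\alpha_k(j)\in H$. So $\Aut$ is bounded by $d$.
\end{proof}

For the converse we need formulas that speak about paths in arbitrary models. The operator $\Diamond$ will not do, since a non-normal world can witness it. But non-normal worlds never react to an update, so a world that does react must be normal. Put
\[
u:=\up(T_2):T_2,\qquad \aw(A):=[T_2]x:(A\to u),\qquad \blacklozenge A:=\aw(A)\land\lnot\, x:(A\to u).
\]
These formulas occur only in our substitution and not in $R_\Aut$. For $i\in\{0,1\}$, call $A$ \emph{$i$-stable} if $\ts{A}_{\M^{T_i}}=\ts{A}_\M$ for all $\M$.

\begin{lemma}\label{l:dia}
Let $\omega$ be a normal world of any model.
\begin{enumerate}
\item $\omega\Vdash\aw(A)$ iff all non-normal worlds in $E(\omega,x)$ satisfy $A\to u$.
\item $\omega\Vdash\blacklozenge A$ iff $\omega\Vdash\aw(A)$ and some successor of $\omega$ satisfies $A\land\lnot u$.
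\item The formulas $T_0$, $u$, $\wrt$, $\cell_{1-i}(q)$, and all $\aw(A)$ are $i$-stable. The $i$-stable formulas are closed under the connectives, under $A\mapsto x:A$, and under $\blacklozenge$.
\end{enumerate}
\end{lemma}
\begin{proof}
After the update with $T_2$, the formula $u$ holds at all normal worlds. This gives the first claim, and the second follows. The first claim also shows that $\aw(A)$ is $i$-stable for arbitrary $A$. The conjuncts of $\wrt$ that begin with $[T_i]$ are $i$-stable because updates are idempotent. Its other conjuncts, as well as $T_0$, $u$, and $\up(T_{1-i}):T_q$, do not contain $\up(T_i)$, so Lemma~\ref{l:basic} applies. The closure properties hold since updates do not change the evidence of $x$.
\end{proof}

\begin{lemma}\label{l:forth}
If $\Aut$ is bounded, then $R_\Aut$ is not $\Gamma$-admissible for any background $\Gamma$.
\end{lemma}
\begin{proof}
Let $\Aut$ be bounded by $n$. For $k\in\mathbb N$ and $j<n$, put
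\[
D^i_{k,n}:=\cell_i(\alpha_k(n)),\qquad D^i_{k,j}:=\cell_i(\alpha_k(j))\land\blacklozenge D^i_{k,j+1}.
\]
Only finitely many distinct formulas arise in this way. Let $B_m^\circ$ be $B_m$ with $\blacklozenge$ in place of $\Diamond$. Its only atom is $P$. Put
\[
P\sigma:=P,\qquad X_i\sigma:=\bigvee_k D^i_{k,0},\qquad U_m\sigma:=\bigvee_{j\le n}\blacklozenge^jB^\circ_m .
\]
Let $\Theta$ be the finite set of formulas to which $\blacklozenge$ has been applied in these definitions. Finally, put
\[
J_0:=\wrt\land\lnot u\land\bigwedge_{A\in\Theta}\aw(A),\qquad J_{j+1}:=x:J_j,\qquad
S\sigma:=\blacklozenge^nT_0\land\bigwedge_{j\le n}J_j .
\]
We show that the $\sigma$-instances of the premises hold in all models.

\emph{Premises \eqref{p:ind}.} By Lemma~\ref{l:dia}, $X_i\sigma$ is $(1-i)$-stable, and $S\sigma$ is both $0$-stable and $1$-stable.

\emph{Premises \eqref{p:reach}.} If a successor of $\omega$ satisfies $A\sigma$, then $\omega\Vdash(\Diamond A)\sigma$. By Lemma~\ref{l:dia}, it follows that $B_m^\circ$ implies $B_m\sigma$. For $1\le j\le n$, the formula $\blacklozenge^jB_m^\circ$ provides a successor that satisfies $U_m\sigma$, so it implies $(\Diamond U_m)\sigma$.

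\emph{Premises \eqref{p:start}.} Let $\omega$ be normal with $\omega\Vdash A_m\sigma$. Then $\omega\Vdash S\sigma$. So some path of length $n$ starts at $\omega$, and on every such path $\omega_0,\ldots,\omega_n$ all worlds satisfy $J_0$. By Lemma~\ref{l:dia}, every such path has the following property:
\begin{equation}\label{eq:up}
\text{if $j<n$, $A\in\Theta$, and $\omega_{j+1}\Vdash A$, then $\omega_j\Vdash\blacklozenge A$.}
\end{equation}
To obtain $\omega\Vdash U_m\sigma$, it therefore suffices to find a world on such a path that satisfies $B_m^\circ$.
\begin{enumerate}
\item Case $m=\ini$. Take any such path. We have $\omega_0\Vdash\cell_0(e)$. If all later worlds satisfied $\cell_0(b)$, then \eqref{eq:up} would give $\omega\Vdash D^0_{0,0}$, contrary to $\omega\not\Vdash X_0\sigma$. So some $\omega_{j+1}$ satisfies $\wrt\land\lnot\cell_0(b)$, and $\omega_j\Vdash B_m^\circ$ by \eqref{eq:up}.
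\item Case $m=\stp_i$. Since $\omega\Vdash X_i\sigma$, there are $k$ and a path with $\omega_j\Vdash\cell_i(\alpha_k(j))$ for all $j\le n$. The last conjunct of $A_m$ gives $\omega_0\Vdash\cell_{1-i}(\alpha_{k+1}(0))$. As $\omega\not\Vdash D^{1-i}_{k+1,0}$, property \eqref{eq:up} yields $j<n$ with
\[
\omega_{j+1}\not\Vdash\cell_{1-i}(\alpha_{k+1}(j+1)).
\]
By \eqref{eq:up} again, $\omega_j$ satisfies the disjunct of $B_m^\circ$ for $p=\alpha_k(j)$ and $q=\alpha_k(j+1)$.
\item Case $m=\mrk_i$. Take $k$ and a path as in the previous case. There is $j\le n$ with $\alpha_k(j)\in H$, and then $\omega_j\Vdash B^\circ_m$.
\end{enumerate}

It remains to refute the conclusion. Take normal worlds $\omega_0,\ldots,\omega_n$ and a non-normal world $\nu$ that satisfies nothing. Let $E(\omega_j,x):=\{\omega_{j+1}\}$ for $j<n$ and $E(\omega_j,\up(T_2)):=\{\nu\}$ for $j\le n$. Let all other evidence be empty. All normal worlds satisfy $\wrt$, $\lnot u$, and every $\aw(A)$, and hence every $J_j$. So $\omega_0\Vdash S\sigma$. The model is plain and thus a $\Gamma$-model.
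\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The rule $R_\Aut$ has the stated form and is computable from $\Aut$. By Lemmas~\ref{l:back} and~\ref{l:forth}, it is $\Gamma$-admissible iff $\Aut$ is not bounded. Lemma~\ref{l:halt} now gives hardness. For $\Gamma=\emptyset$, Lemma~\ref{l:dec} shows that admissibility is a $\Pi^0_1$ property.
\end{proof}

Suppose we are given a recursively enumerable set of $\Gamma$-admissible rules. The rules obtained by composing their instances are again $\Gamma$-admissible and recursively enumerable. So some $\Gamma$-admissible rule is not among them.

The lower bound also applies to reasoning about persistence.

\begin{corollary}
Admissibility is $\Pi^0_1$-complete for rules of the form
\[
\frac{x:A\to[C]x:A}{x:B\to[C]x:B}.
\]
\end{corollary}
\begin{proof}
Conjoin the premises of a given rule to get $F/G$. Let $C:=F\to G$. For $D\in\{F,G\}$, put $D':=(\up(C):C)\to D$ and $\per(D):=x:D'\to[C]x:D'$. It suffices to show for each $\sigma$ that $D\sigma$ is valid iff $\per(D)\sigma$ is. We suppress $\sigma$ and note that $\up(C)\notin\atm(D)$, by size.

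If $D$ is valid, then $D'$ holds at all normal worlds before and after the update, so $\per(D)$ is valid. Now let $D$ fail at a normal world $\omega$. Add a new non-normal world that satisfies nothing, and put it into $E(\omega,\up(C))$. Add a new normal world $\omega'$ with $E(\omega',x)=\{\omega\}$. By Lemma~\ref{l:basic}, $D$ still fails at $\omega$, before and after the update. So $D'$ holds at $\omega$ before the update and fails afterwards. Hence $\per(D)$ fails at $\omega'$.
\end{proof}

\section{Decidable Cases}\label{s:dec}

In this section the background is empty. We show that Theorem~\ref{t:main} needs both the conclusion of the rule and the presence of updates.

\begin{definition}[Unifier]
Let some atoms of $F$ be designated as \emph{parameters}, and call its other atoms \emph{unknowns}. A \emph{unifier} of $F$ is a substitution $\sigma$ that fixes the parameters and makes $F\sigma$ valid.
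\end{definition}

\begin{lemma}\label{l:short}
Every sequence $\tau$ with at most $n$ distinct members has a subsequence $\tau'$ of length less than $2^n$ such that $\M^\tau=\M^{\tau'}$ for all $\M$.
\end{lemma}
\begin{proof}
We use induction on $n$. If $\tau$ is nonempty, let $C$ be a member of least size. By Lemma~\ref{l:basic}, no member of $\tau$ changes the truth set of $C$. So all updates with $C$ after the first have no effect. Delete them, and apply the induction hypothesis to the parts before and after the remaining one.
\end{proof}

Let $\cl(F)$ be the least set that contains $F$, contains every formula that occurs anywhere in one of its members, and contains $s:(A\to B)$ and $t:A$ whenever it contains $s\cdot_At:B$. This set is finite, say with $n$ elements. A \emph{block} is a parameter or a formula $[\rho]t:A$, where $t\in\atm(F)$, $A\in\cl(F)$, and $\rho$ is a sequence over $\cl(F)$ of length less than $2^n$.

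\begin{definition}[Candidate]
List the unknowns in any order as $P_1,\ldots,P_m$, and let $Z_1,\ldots,Z_m$ be fixed new atoms. For each $l$, choose a Boolean function of those blocks that contain none of $P_l,\ldots,P_m$. Write it as a formula $D_l$ in a fixed normal form, using $Z_l$ to express truth constants. The substitution $\theta$ that is recursively defined by
\[
P_l\theta:=(Z_l\to Z_l)\to D_l\theta
\]
and fixes all other atoms is a \emph{candidate} for $F$.
\end{definition}

There are finitely many candidates, and they can be computed from $F$. Each candidate $\theta$ is injective on terms and formulas over the atoms of $F$. This follows by structural induction, where the only case that needs an argument is $P_l\theta=B\theta$ with $B\ne P_l$. Then $B$ is not an atom, so $B=B_1\to B_2$ with $B_1\theta=Z_l\to Z_l$. This is impossible, because $Z_l$ can occur in $B_1\theta$ only inside some $P_k\theta$, which is larger than $Z_l\to Z_l$.

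\begin{lemma}\label{l:cand}
If $F$ has a unifier $\sigma$ that is injective on $\cl(F)$, then some candidate is a unifier of $F$.
\end{lemma}
\begin{proof}
List the unknowns so that $|P_1\sigma|\le\cdots\le|P_m\sigma|$. Call a model \emph{thin} if it has a non-normal world $\nu$ that satisfies exactly the formulas in $\cl(F)\sigma$, and if at each normal world $\omega$:
\begin{itemize}
\item all atoms other than parameters are false;
\item $\nu\in E(\omega,t)$ for $t\in\atm(F)\sigma$;
\item $E(\omega,t)=\emptyset$ for all other atomic $t$.
\end{itemize}
If $\up(C)\in\atm(F)\sigma$, then $C\in\cl(F)\sigma$. Hence updates preserve thinness, and updates with formulas outside $\cl(F)\sigma$ have no effect on thin models.

Push the updates in $P_l\sigma$ inwards and unfold complex terms. We obtain a Boolean combination of atoms and formulas $[\rho]t:A$ with $t$ atomic, where $t$, $A$, and all members of $\rho$ are smaller than $P_l\sigma$. At normal worlds of thin models, $[\rho]t:A$ is true if $t\notin\atm(F)\sigma$. It is false if $t\in\atm(F)\sigma$ and $A\notin\cl(F)\sigma$. In the remaining case we delete from $\rho$ the members outside $\cl(F)\sigma$ and shorten it by Lemma~\ref{l:short}. The result is the $\sigma$-instance of a block. By the size bound, this block contains none of $P_l,\ldots,P_m$. So we can choose $D_l$ such that
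\begin{equation}\label{eq:thin}
P_l\sigma\leftrightarrow D_l\sigma\quad\text{holds at all normal worlds of thin models.}
\end{equation}
Let $\theta$ be the resulting candidate.

For any model $\M$, define a thin model $\M^*$ on the worlds of $\M$ and a new world $\nu$. Parameters keep their values at normal worlds. An old non-normal world satisfies exactly those $A\sigma$ with $A\in\cl(F)$ for which it satisfies $A\theta$ in $\M$. For $t\in\atm(F)$, put
\[
E^*(\omega,t\sigma):=E(\omega,t\theta)\cup\{\nu\}.
\]
This is well defined, since $\sigma$ is injective on $\cl(F)$ and hence on $\atm(F)$. We claim that for all $A\in\cl(F)$ and all $\M$,
\begin{equation}\label{eq:star}
\ts{A\sigma}_{\M^*}=\ts{A\theta}_\M\cup\{\nu\}.
\end{equation}
At non-normal worlds this holds by definition. For normal worlds we use induction on $|A\sigma|$ and two observations.
\begin{enumerate}
\item If \eqref{eq:star} holds for $C$, then $(\M^{C\theta})^*=(\M^*)^{C\sigma}$. Indeed, for $t\in\atm(F)$, injectivity shows that each of $t\theta=\up(C\theta)$ and $t\sigma=\up(C\sigma)$ is equivalent to $t=\up(C)$.
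\item If \eqref{eq:star} holds for $B$ and $t\in\atm(F)$, then $(t:B)\sigma$ in $\M^*$ and $(t:B)\theta$ in $\M$ agree at all normal worlds.
\end{enumerate}
These settle the cases $[C]B$ and $t:B$ with $t$ atomic. Parameters, connectives, and complex terms are immediate. Finally, let $A=P_l$. For each block $[\rho]t:B$ on which $D_l$ depends, the induction hypothesis covers $B$ and the members of $\rho$. By the two observations, $D_l\sigma$ in $\M^*$ and $D_l\theta$ in $\M$ agree at all normal worlds. With \eqref{eq:thin} we obtain \eqref{eq:star}.

Since $F\sigma$ is valid, \eqref{eq:star} for $A=F$ shows that $F\theta$ is valid.
\end{proof}

\begin{theorem}[Unifiability]\label{t:unif}
It is decidable whether a formula with parameters has a unifier.
\end{theorem}
\begin{proof}
First test all candidates, using Lemma~\ref{l:dec}. Then consider each pair of distinct $A,B\in\cl(F)$ that can be made syntactically equal by substituting for unknowns. Compute an idempotent most general such substitution $\mu$ that introduces no new atoms~\cite{Rob65}, and test $F\mu$ recursively. Accept if one of the tests succeeds. The procedure terminates because $F\mu$ has fewer unknowns than $F$.

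If it accepts, then $F$ has a unifier. Conversely, let $\sigma$ be a unifier. If $\sigma$ is injective on $\cl(F)$, Lemma~\ref{l:cand} applies. Otherwise $A\sigma=B\sigma$ for one of the pairs. Then $F\mu\sigma=F\sigma$, and the recursive test succeeds.
\end{proof}

\begin{theorem}[Static Fragment]
Admissibility is decidable if both rules and substitutions are restricted to the language without update operators.
\end{theorem}
\begin{proof}
Given $F/G$, we search for a \emph{counterexample}, that is, an update-free $\sigma$ such that $F\sigma$ is valid and $G\sigma$ is not. We use the recursion of Theorem~\ref{t:unif} for the formula $F\to G$, without parameters, and test whether an update-free candidate is a counterexample. It suffices to show that this test succeeds if some counterexample $\sigma$ is injective on $\cl(F\to G)$.

Call atoms and formulas $t:A$ with $t$ atomic \emph{prime}. Every assignment of truth values to the primes is realized at a normal world: give each atomic term its own non-normal world as its only evidence. So an update-free formula, with its complex terms unfolded, is a Boolean function of independent primes.

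Take an assignment that falsifies $G\sigma$, and freeze at their values all primes that are not $\sigma$-instances of blocks. List the unknowns by the size of their $\sigma$-instances. As before, the frozen $P_l\sigma$ is a Boolean function of the instances of blocks $t:A$ that contain none of $P_l,\ldots,P_m$. These functions define an update-free candidate $\theta$. Both $\sigma$ and $\theta$ are injective on blocks. So $F\theta$ and $G\theta$ are the same functions of the primes $(t:A)\theta$ as the frozen $F\sigma$ and $G\sigma$ are of the primes $(t:A)\sigma$. Hence $F\theta$ is valid and $G\theta$ is not.
\end{proof}

\section{Conclusion}

There are two limits to strengthening $\JUS$, and both hold for every constant specification. Valid axioms of bounded width, including constituent-wise polarity axioms, do not give completeness. The rules that preserve validity cannot be enumerated. Over all subset models, validity, unifiability, and admissibility in the static language are nevertheless decidable.

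Our rules contain two update operators, and we do not know whether one suffices. We also leave open whether admissibility with respect to provability in the incomplete calculus $\JUS$ is decidable, and whether Theorem~\ref{t:unif} extends to axiomatically appropriate constant specifications.

\end{document}
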